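\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corr}{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rmk}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}[1]{\mathbb{I}_{[#1]}}
\newcommand{\Vr}{\mathcal{V}_r}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\jn}[1]{[\![#1]\!]}

\title{Gossip Opinion Dynamics Has Boundedly Many\\ Transient Phases on Every Undirected Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

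\begin{document}
\maketitle

\begin{abstract}
We describe the whole time course of gossip opinion dynamics on an arbitrary finite undirected weighted graph, with any set of stubborn agents and any initial opinions in $[-1,1]$. For tolerances $\eps$ and $\delta$, the time axis splits into $O((\eps\delta)^{-2})$ deterministic intervals, whatever the size and the weights of the graph. Each interval is either a transition, during which time merely doubles, or a plateau. Throughout a plateau, all but an expected fraction $\delta$ of the agents either stay within $\eps$ of one of $O(1/\eps)$ deterministic values or have forgotten the initial opinions up to an error $\eps$. The resulting clusters are communities, in the sense that little outside influence reaches them by the end of the plateau. Conversely, a partition with this property preserves opinions that are constant on its classes. The main tool is a bound on individual trajectories: when the stubborn agents do not disagree, the average agent changes its opinion by more than $\eps$ only $O(\eps^{-2})$ times in expectation, over all time. Disagreement among stubborn agents adds an explicit term linear in time. The order $\eps^{-2}$ is optimal both for the number of opinion changes and for the number of intervals.
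\end{abstract}

\section{Introduction}\label{sec_intro}

Opinions in a large social network are usually observed long before they reach steady state. What one sees in the meantime is often a set of clusters that persist for a while and then merge or dissolve. For the gossip model with stubborn agents, Xing and Johansson~\cite{XJ} established such a picture on a complete weighted graph with two communities of equal size, and they proposed general graphs as the next step. A general graph has no planted partition and may have arbitrarily many time scales. Three questions therefore come before any calculation. Do opinions form transient clusters on every network? Do long-lived clusters reflect communities? How many phases can occur before steady state? This paper answers these questions for all finite undirected networks.

\subsection{Related Work}

The gossip model without stubborn agents, also called the averaging process, has mainly been studied through its convergence time~\cite{boyd,aldous}. Elboim, Peres, and Peretz~\cite{EPP} obtain bounds valid on all connected unweighted graphs when the initial opinions are independent and identically distributed. With stubborn agents who disagree, opinions fluctuate forever and converge only in distribution~\cite{acemoglu}.

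The transient results that we know of start from a given community structure. For deterministic linear systems this approach goes back to Simon and Ando~\cite{simon}. In the two-community gossip model, the paper~\cite{XJ} finds three regimes: opinions gather around the community averages, gather around the global average, or quickly approach stationarity. Its concentration bounds hold at each fixed time in a window. Stochastic block models are treated in~\cite{XJsbm}. Becchetti et al.~\cite{becchetti} consider regular graphs with two equal communities, random initial opinions, and no stubborn agents. They show that most agents stay close to their expected states throughout a time window, and they point out that asynchrony obstructs deducing this from fixed-time estimates. Our measure of community quality is closely related to the Markov stability of Delvenne, Yaliraki, and Barahona~\cite{delvenne}.

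Bounds on the number of large increments of a sequence are called jump inequalities. For martingales they are due to Pisier and Xu~\cite{pisier} and Bourgain~\cite{bourgain}, following L\'epingle~\cite{lepingle}. Mirek, Stein, and Zorin-Kranich~\cite[Theorem~1.5]{MSZ} prove one for the even powers of a fixed symmetric Markov operator. This is the closest result to our bound on opinion changes. It controls expected opinions but not sample paths. The distinction matters, because the voter model has the same expected dynamics as the gossip model and violates our bound (Section~\ref{sec_dis}). Averaging operators applied in a freely chosen order can also oscillate indefinitely~\cite{akcoglu}.

\subsection{Contribution}

All results concern finite undirected weighted graphs, and the constants do not depend on the graph. In this summary, opinions lie in $[-1,1]$.

The main result (Theorem~\ref{thm_phases}) divides time into $O((\eps\delta)^{-2})$ intervals, each a dyadic window or a plateau. On a plateau, the population splits deterministically into clusters with nearly constant opinions and a group that has forgotten the initial opinions. The description holds for each agent simultaneously at all times of the plateau, apart from an exceptional set of expected proportion $\delta$ that depends on the plateau. The clusters receive little outside influence, so community structure is a conclusion of the theorem and not a hypothesis. Thus the three regimes of~\cite{XJ}, allowed to have more clusters and to coexist in different parts of the graph, account for the behavior of every network at all but boundedly many time scales.

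Theorem~\ref{thm_converse} is a converse. A partition that receives little outside influence preserves clusters, and it also creates them if its classes mix quickly. This recovers the orders of the time windows in~\cite{XJ}, now for whole trajectories.

Both theorems rest on a jump inequality for sample paths (Theorem~\ref{thm_swings}). If the stubborn agents agree or are absent, it allows the average agent only $O(\eps^{-2})$ opinion changes larger than $\eps$, in expectation and over all time. Proposition~\ref{prop_sharp} shows that the order $\eps^{-2}$ is optimal here and, for fixed small $\delta$, in Theorem~\ref{thm_phases}.

\subsection{Outline}

Section~\ref{sec_problem} defines the model and the problem. Section~\ref{sec_results} contains the main results, Section~\ref{sec_examples} gives examples on their sharpness, and Section~\ref{sec_conclusion} concludes. The jump inequality is proved in the Appendix.

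\medskip
\noindent\textbf{Notation.}
Let $\NN=\{0,1,\dots\}$. Time intervals are intervals of integers. We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the $i$-th unit vector, $\one$ for the all-one vector, $\one_{\cC}$ for the indicator vector of a set $\cC$, and $\ind{\cdot}$ for the indicator of a property. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. Let $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The letter $C$ denotes absolute constants, which may change from line to line.

\section{Problem Formulation}\label{sec_problem}

Consider a finite undirected graph without self-loops. Its nodes are the regular agents $\Vr=\{1,\dots,n\}$ and a possibly empty set of stubborn agents. Every edge $\{i,j\}$ has at least one regular endpoint and a weight $w_{ij}>0$, and the weights sum to one. Regular agent $i$ holds opinion $X_i(t)$ at time $t\in\NN$, and stubborn agent $j$ holds a fixed opinion $z_j$. The vectors $X(0)$ and $z$ are deterministic.

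At each step one edge is drawn according to the weights, independently of the past. Each regular endpoint adopts the mean of the two opinions on that edge. Put $(g(t),c(t))=(e_i-e_j,0)$ if the edge joins regular agents $i<j$, and $(g(t),c(t))=(e_i,z_j)$ if it joins regular $i$ to stubborn $j$. Then
\begin{equation}\label{eq_update}
X(t+1)=X(t)-\tfrac12 g(t)\big(g(t)^TX(t)-c(t)\big).
\end{equation}
This is the model of~\cite{XJ} with no restriction on the graph. Define
\[
Q(t)=I-\tfrac12g(t)g(t)^T,\qquad P=\EE\{Q(t)\},\qquad L=I-P,\qquad \Phi(t)=Q(t-1)\cdots Q(0),
\]
with $\Phi(0)=I$. The matrices $Q(t)$ and $P$ are symmetric, have nonnegative entries and row sums at most one, and have their eigenvalues in $[0,1]$. Also $\EE\{\Phi(t)\}=P^t$. For $f\in\RR^n$, the process $\Phi(t)f$ is the model started from $f$ with $z=0$.

\begin{asmp}\label{asmp}
All entries of $X(0)$ and $z$ lie in $[-1,1]$.
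\end{asmp}

Each $X_i(t)$ is a convex combination of initial and stubborn opinions, in which $X_j(0)$ has coefficient $[\Phi(t)]_{ij}$. Hence Assumption~\ref{asmp} gives
\begin{equation}\label{eq_convex}
|X_i(t)-[\Phi(t)X(0)]_i|\le 1-[\Phi(t)\one]_i .
\end{equation}

We count opinion changes as follows. For a sequence $f$ and an interval $J$, let $N_\eps(f;J)$ be the supremum of all $N$ for which there are times $t_1<t_1'\le t_2<t_2'\le\dots\le t_N<t_N'$ in $J$ with $\|f(t_j')-f(t_j)\|>\eps$ for every $j$. We call it the number of \emph{$\eps$-swings} of $f$ in $J$.

The \emph{leakage} at horizon $t$ of disjoint sets $\cC_1,\dots,\cC_K\subseteq\Vr$ is
\[
\ell_t=\sum_{k=1}^K\one_{\cC_k}^T(I-P^t)\one_{\cC_k}.
\]
Each member of $\cC_k$ contributes the expected share of its opinion at time $t$ that originates outside $\cC_k$, including the share from stubborn agents. Leakage is nondecreasing in $t$, and we define $P^\infty$ and $\ell_\infty$ as limits. We regard the sets as communities at horizon $t$ when $\ell_t/n$ is small.

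\begin{defn}\label{def_plateau}
An interval $[a,b)$ with $b\le\infty$ is an \emph{$(\eps,\delta)$-plateau} if there are a deterministic partition $\Vr=\cC_0\cup\cC_1\cup\dots\cup\cC_K$ with $0\le K\le 6/\eps$ and $\cC_0$ possibly empty, deterministic numbers $m_1,\dots,m_K$, and a random set $\cB\subseteq\Vr$ with $\EE\{|\cB|\}\le\delta n$, such that
\begin{enumerate}[(i)]
\item $|X_i(t)-m_k|\le\eps$ for all $k\ge1$, $i\in\cC_k\setminus\cB$, and $t\in[a,b)$;
\item $[\Phi(t)\one]_i\le\eps/2$ for all $i\in\cC_0\setminus\cB$ and $t\in[a,b)$;
\item the sets $\cC_1,\dots,\cC_K$ have leakage $\ell_b\le\delta n$.
\end{enumerate}
\end{defn}

Condition~(ii) says that these agents have forgotten the initial opinions. Indeed, if $X'$ is driven by the same edges from any other initial state in $[-1,1]^n$, then $X(t)-X'(t)=\Phi(t)(X(0)-X'(0))$, and so $|X_i(t)-X_i'(t)|\le\eps$. In particular, $X'$ may be a stationary version of the process. By a \emph{dyadic window} we mean $\{0,1\}$ or an interval $[2^j,2^{j+1})$ with $j\ge1$.

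\medskip
\noindent\textbf{Problem.} Without assumptions on the graph, determine how much of the time axis can be covered by a bounded number of plateaus, which partitions can carry lasting clusters, and how many swings the agents make.

\section{Theoretical Analysis}\label{sec_results}

Section~\ref{sec_main} states and proves the main results. Section~\ref{sec_dis} discusses their scope.

\subsection{Main Results}\label{sec_main}

We begin with individual trajectories. Define the disagreement of $x\in\RR^n$ by
\[
U(x)=\tfrac12\EE\{(g(t)^Tx-c(t))^2\}=\tfrac12\sum_{\{i,j\}}w_{ij}(x_i-x_j)^2,
\]
where the sum is over edges and $x_j=z_j$ for stubborn $j$. Let $U_*=\min_xU(x)$. Note that $U_*=0$ if the stubborn agents are absent or all agree, and that $U(x)=x^TLx$ if $z=0$.

\begin{thm}\label{thm_swings}
For every graph, all $X(0)$ and $z$, all $\eps>0$, and all $T\ge1$,
\begin{equation}\label{eq_swings}
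\sum_{i=1}^n\EE\{N_\eps(X_i;[0,T])\}\le\frac{C}{\eps^2}\sum_{t=0}^{T-1}U(\EE\{X(t)\}).
\end{equation}
Under Assumption~\ref{asmp}, the sum on the right is at most $4n+TU_*$. If in addition $U_*=0$, then
\[
\frac1n\sum_{i=1}^n\EE\{N_\eps(X_i;\NN)\}\le\frac{C}{\eps^2}.
\]
\end{thm}

\begin{proof}
We write the process as a conditional expectation of another process whose noise terms are conditionally independent. Chaining then reduces the claim to a deterministic inequality for vector-valued paths, which follows from a stopping argument on a binary tree of time intervals. The complete proof is in Appendix~\ref{app}.
\end{proof}

\begin{rmk}
Counting single steps in which an opinion moves by more than $\eps$ is easy when $z=0$, since each such step reduces $\|X(t)\|^2$ by at least $\eps^2$. A swing, however, may consist of many small steps whose squares have a negligible sum, and different agents swing at different random times. Theorem~\ref{thm_swings} shows that on average every swing still costs a constant times $\eps^2$. The next corollary makes this precise.
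\end{rmk}

\begin{corr}\label{cor_local}
Let $f\in\RR^n$ and $Y(t)=\Phi(t)f$. For $\eps>0$ and $0\le a\le b<\infty$,
\[
\sum_{i=1}^n\EE\{N_\eps(Y_i;[a,b])\}\le\frac{C}{\eps^2}\big(\EE\{\|Y(a)\|^2\}-\EE\{\|Y(b)\|^2\}\big).
\]
\end{corr}

\begin{proof}
Since $Q(t)^2\preceq Q(t)$,
\begin{equation}\label{eq_dissip}
\EE\{Y(t)^TLY(t)\}\le\EE\{\|Y(t)\|^2\}-\EE\{\|Y(t+1)\|^2\}.
\end{equation}
Apply~\eqref{eq_swings} with $z=0$, conditionally on $Y(a)$. Then use Jensen's inequality for the convex function $y\mapsto y^TLy$, and sum~\eqref{eq_dissip} over $a\le t<b$.
\end{proof}

The second ingredient bounds the variance at time $t$ by quantities that telescope over dyadic times.

\begin{lemm}\label{lem_var}
Let $f\in[-1,1]^n$ and $Y(t)=\Phi(t)f$. For every even $t\ge2$,
\[
\EE\{\|Y(t)-P^tf\|^2\}\le2\tr(P^t-P^{2t})+\EE\{\|Y(t/2)\|^2\}-\EE\{\|Y(t)\|^2\}.
\]
\end{lemm}

\begin{proof}
The terms of
\[
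Y(t)-P^tf=\sum_{s=0}^{t-1}P^{t-1-s}(Q(s)-P)Y(s)
\]
are martingale differences, hence orthogonal. The $s$-th term is the conditionally centered version of $-P^{t-1-s}(I-Q(s))Y(s)$, so its second moment is at most
\[
D_s=\EE\{\|P^{t-1-s}(I-Q(s))Y(s)\|^2\}.
\]
For $s\ge t/2$, the relation $(I-Q(s))^2\preceq I-Q(s)^2$ gives $D_s\le\EE\{\|Y(s)\|^2\}-\EE\{\|Y(s+1)\|^2\}$, which telescopes. For $s<t/2$, put $u=t-1-s$. Since $|g(s)^TY(s)|\le2$ and $\EE\{g(s)g(s)^T\}=2L$,
\[
D_s\le\EE\{\|P^ug(s)\|^2\}=2\tr(P^{2u}L).
\]
Finally, $\sum_{u=t/2}^{t-1}\lambda^{2u}(1-\lambda)\le\lambda^t-\lambda^{2t}$ for every eigenvalue $\lambda\in[0,1]$ of $P$.
\end{proof}

We can now prove the main theorem.

\begin{thm}\label{thm_phases}
Suppose that Assumption~\ref{asmp} holds, and let $\eps,\delta\in(0,1)$. For every graph, $\NN$ has a deterministic partition into at most $C/(\eps\delta)^2$ intervals, each of which is a dyadic window or an $(\eps,\delta)$-plateau.
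\end{thm}

\begin{proof}
Write $x=X(0)$, put $\theta=\eps/8$, and let $\eta\in(0,1)$ be chosen later.

\smallskip\noindent\textbf{Step 1 (Choice of the intervals).}
We use a pigeonhole argument on a monotone energy, as in proofs of regularity lemmas. Define
\[
H(t)=\frac1n\Big[2\tr P^t+\EE\{\|\Phi(t)x\|^2\}+\EE\{\|\Phi(t)\one\|^2\}+x^TP^tx+\one^TP^t\one\Big].
\]
Each of the five terms is nonnegative and nonincreasing, and $H(0)\le6$. Thus the integer sequence $h_j=\lfloor H(2^j)/\eta\rfloor$ decreases at most $6/\eta$ times. Call $j\ge1$ \emph{quiet} if $h_{j-1}=h_{j+3}$. At most $24/\eta$ indices are not quiet. Merge the windows $[2^j,2^{j+1})$ along each maximal run of quiet indices, and leave the other dyadic windows as they are. This gives at most $48/\eta+2$ intervals.

Every interval $[a,b)$ obtained from a quiet run satisfies
\begin{equation}\label{eq_quiet}
H(a/2)-H(4b)\le\eta,
\end{equation}
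with limits understood here and below if $b=\infty$. We show that such an interval is a plateau.

\smallskip\noindent\textbf{Step 2 (The exceptional set).}
Put $y=P^ax\in[-1,1]^n$ and $q=P^a\one\in[0,1]^n$. By symmetry of $P$ and~\eqref{eq_quiet},
\begin{equation}\label{eq_zeroone}
\sum_iq_i(1-q_i)=\one^TP^a\one-\one^TP^{2a}\one\le\eta n .
\end{equation}
So most $q_i$ are close to $0$ or $1$. Let $\cB$ consist of the agents $i$ for which $q_i\wedge(1-q_i)>\theta$, or for which, for some $f\in\{x,\one\}$,
\[
|[\Phi(a)f-P^af]_i|>\theta\qquad\text{or}\qquad N_\theta\big([\Phi(\cdot)f]_i;[a,b)\big)\ge1 .
\]
We bound the three types of agents by~\eqref{eq_zeroone}, Lemma~\ref{lem_var}, and Corollary~\ref{cor_local}, respectively. Together with~\eqref{eq_quiet}, this gives
\begin{equation}\label{eq_B}
\EE\{|\cB|\}\le\frac{2\eta n}{\theta}+\frac{2\eta n}{\theta^2}+\frac{C\eta n}{\theta^2}\le\frac{C\eta n}{\eps^2}.
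\end{equation}

Let $\cW=\{i:q_i>1/2\}$ and $\cC_0=\Vr\setminus\cW$, and take any $t\in[a,b)$. If $i\in\cC_0\setminus\cB$, then $[\Phi(t)\one]_i\le3\theta\le\eps/2$, which is condition~(ii). If $i\in\cW\setminus\cB$, then $[\Phi(t)\one]_i\ge1-3\theta$ and $|[\Phi(t)x]_i-y_i|\le2\theta$. By~\eqref{eq_convex},
\begin{equation}\label{eq_close}
|X_i(t)-y_i|\le5\theta .
\end{equation}

\smallskip\noindent\textbf{Step 3 (The clusters).}
Divide $\RR$ into cells of length $4\theta=\eps/2$, with an offset to be chosen. Group the agents of $\cW$ according to the cell containing $y_i$. Call the nonempty groups $\cC_1,\dots,\cC_K$, and let $m_k$ be the midpoints of their cells. Then $K\le4/\eps+2\le6/\eps$, and~\eqref{eq_close} gives condition~(i), since $7\theta\le\eps$.

The leakage of these groups is
\[
\ell_b=\one_{\cW}^T(I-P^b)\one_{\cW}+\sum_{i,j\in\cW}[P^b]_{ij}\ind{y_i,\,y_j\text{ in different cells}}.
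\]
By~\eqref{eq_zeroone}, $\|\one_{\cW}-q\|^2\le\eta n$. By~\eqref{eq_quiet}, $q^T(I-P^b)q=\one^T(P^{2a}-P^{2a+b})\one\le\eta n$. Since $0\preceq I-P^b\preceq I$, the first term of $\ell_b$ is at most $4\eta n$.

For the second term, the row sums of $P^b$ are at most one, so
\[
\sum_{i,j}[P^b]_{ij}(y_i-y_j)^2\le2y^T(I-P^b)y=2x^T(P^{2a}-P^{2a+b})x\le2\eta n .
\]
A uniformly random offset separates $y_i$ from $y_j$ with probability at most $2|y_i-y_j|/\eps$. By the Cauchy--Schwarz inequality, the second term has mean at most $(2/\eps)\sqrt{2\eta}\,n$. Hence some deterministic offset gives
\begin{equation}\label{eq_leak}
\ell_b\le(4\eta+3\sqrt\eta/\eps)\,n .
\end{equation}

Finally, take $\eta$ to be a sufficiently small absolute constant times $(\eps\delta)^2$. Then the right sides of~\eqref{eq_B} and~\eqref{eq_leak} are at most $\delta n$, which completes the proof.
\end{proof}

\begin{rmk}
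Among any $M$ dyadic windows, all but a proportion $C/(M\eps^2\delta^2)$ lie inside plateaus. On a logarithmic time axis, clustered states are therefore the rule for the agents that are not yet at steady state. The intervals and the clusters depend on the graph and on $X(0)$. The proof shows that they can be chosen independently of the stubborn opinions $z$.
\end{rmk}

\begin{rmk}
Condition~(iii) has a consequence that refers only to the graph. Let $b$ be finite and even, and put $u_k=P^{b/2}\one_{\cC_k}$. For $\lambda\in[0,1]$ we have $(1-\lambda^{b/2})^2\le1-\lambda^b$ and $b\lambda^b(1-\lambda)\le1-\lambda^b$. Hence
\[
\sum_k\|u_k-\one_{\cC_k}\|^2\le\ell_b,\qquad\sum_ku_k^TLu_k\le\ell_b/b .
\]
The vectors $\psi_k=(3u_k-1)_+\wedge1$, defined entrywise, therefore agree with $\one_{\cC_k}$ outside a common set of at most $9\delta n$ agents, and $\sum_k\psi_k^TL\psi_k\le9\delta n/b$. View the graph as an electrical network with conductances $w_{ij}/2$, and impose no potential on that common set. By the Dirichlet principle, the effective conductances between each cluster and the other agents sum to at most $9\delta n/b$. Thus a plateau that extends to a late time certifies weak connections between its clusters.
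\end{rmk}

Next we prove the converse. Fix a partition $\cC_1,\dots,\cC_K$ of $\Vr$ with any number of classes, and let $\ell_t$ be its leakage. Let $\Pi$ be the orthogonal projection that replaces each entry of a vector by the average over its class. Let $\gamma\in[0,1]$ satisfy $L\succeq\gamma(I-\Pi)$. This number measures mixing inside the classes, and $\gamma=0$ is always allowed.

\begin{thm}\label{thm_converse}
Suppose that Assumption~\ref{asmp} holds, and write $x=X(0)$. For $\eps>0$ and $0\le a\le b<\infty$,
\[
\EE\Big\{\Big|\Big\{i:\max_{a\le t\le b}|X_i(t)-[\Pi x]_i|>\eps\Big\}\Big|\Big\}\le\frac{C}{\eps^2}\Big[(1-\gamma)^a\|x-\Pi x\|^2+\ell_b\Big].
\]
\end{thm}

\begin{proof}
Let $v(t)=\Phi(t)(x-\Pi x)$. By~\eqref{eq_convex},
\begin{equation}\label{eq_three}
|X_i(t)-[\Pi x]_i|\le|[\Phi(t)\Pi x-\Pi x]_i|+|[\Phi(t)\one-\one]_i|+|v_i(t)|.
\end{equation}
Both $f=\Pi x$ and $f=\one$ are constant on classes and have entries in $[-1,1]$. For these vectors,
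\[
\sum_{t<b}f^TP^{2t}Lf\le f^T(I-P^b)f=\frac12\sum_{i,j}[P^b]_{ij}(f_i-f_j)^2+\sum_if_i^2\big(1-[P^b\one]_i\big)\le2\ell_b .
\]
By~\eqref{eq_swings} with $z=0$, the expected number of agents for which one of the first two terms in~\eqref{eq_three} exceeds $\eps/4$ at some $t\le b$ is at most $C\ell_b/\eps^2$.

The third term can exceed $\eps/2$ on $[a,b]$ only if $|v_i(a)|>\eps/4$ or $v_i$ has an $\eps/4$-swing there. By Corollary~\ref{cor_local}, the expected number of such agents is at most $C\EE\{\|v(a)\|^2\}/\eps^2$. It remains to bound this second moment.

Since $\one_{\cC_k}^Tv(0)=0$ and $\|v(0)\|_\infty\le2$,
\[
\|\Pi v(t)\|_1=\sum_k|\one_{\cC_k}^Tv(t)|\le2\sum_k\|\Phi(t)^T\one_{\cC_k}-\one_{\cC_k}\|_1 .
\]
The vector $\Phi(t)^T\one_{\cC_k}$ has entries in $[0,1]$ whose sum is at most $|\cC_k|$. Hence the $k$-th norm on the right is at most $2\one_{\cC_k}^T(I-\Phi(t))\one_{\cC_k}$. Using $\|\Pi v(t)\|_\infty\le2$, we get $\EE\{\|\Pi v(t)\|^2\}\le8\ell_b$ for $t\le b$. Now~\eqref{eq_dissip} and $L\succeq\gamma(I-\Pi)$ yield
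\[
\EE\{\|v(t+1)\|^2\}\le(1-\gamma)\EE\{\|v(t)\|^2\}+8\gamma\ell_b .
\]
Therefore $\EE\{\|v(a)\|^2\}\le(1-\gamma)^a\|x-\Pi x\|^2+8\ell_b$.
\end{proof}

\begin{rmk}
In the two-community model of~\cite[Lemma~1]{XJ}, the matrix $L$ has eigenvalue $\lambda_1$ on $\one$, eigenvalue $\lambda_2\ge\lambda_1$ on the vector of community signs, and eigenvalue $\lambda_3$ on their orthogonal complement. The partition into the two communities has $\gamma=\lambda_3$ and $\ell_b\le n\lambda_2b$. The partition with one class has $\gamma=\lambda_2\wedge\lambda_3$ and $\ell_b\le n\lambda_1b$. Theorem~\ref{thm_converse} thus gives concentration around the initial community averages for $1/\lambda_3\ll t\ll1/\lambda_2$, and around the initial global average for $1/(\lambda_2\wedge\lambda_3)\ll t\ll1/\lambda_1$. These are the orders in~\cite[Corollary~2]{XJ}. There the set of deviating agents may change with $t$, whereas here one set serves the entire window.
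\end{rmk}

\subsection{Discussion and Extension}\label{sec_dis}

A community in Theorem~\ref{thm_phases} is a set that is shielded from outside influence up to a given horizon. It need not be connected, since distant groups with the same opinion are placed in the same cluster. At very early times the statement has little content, because most agents have not yet interacted. Condition~(iii) becomes more restrictive as the horizon grows. We have not optimized the absolute constants, so the theorem is informative mainly for networks with many time scales.

The swing bound extends to other update rules through Proposition~\ref{prop_general} in the Appendix. For example, suppose that there are no stubborn agents, and that one endpoint of the selected edge, chosen by a fair coin, moves a fraction $\mu\in(0,1]$ of the way toward the other. The mean update matrix is $P_\mu=I-\mu L$. The variance of one step from the state $y$ is
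\[
y^T(2\mu^2L-\mu^2L^2)y\le\mu\big(\|y\|^2-\|P_\mu y\|^2\big).
\]
For $\mu<1$ and opinions in $[-1,1]$, Proposition~\ref{prop_general} bounds the expected number of $\eps$-swings per agent by $C/((1-\mu)\eps)^2$.

The case $\mu=1$ is the voter model, and no bound independent of $n$ holds for it. On a connected graph with opinions $\pm1$ in equal numbers, the number of positive agents, observed when it changes, is a simple random walk from $n/2$ absorbed at $0$ and $n$. The average agent thus flips $n/4$ times in expectation. Since $P_1=P$, the expected dynamics alone cannot yield Theorem~\ref{thm_swings}.

\section{Examples}\label{sec_examples}

We first show that nested communities attain the order $\eps^{-2}$ in both main bounds.

\begin{prop}\label{prop_sharp}
For every $\eps\in(0,1/4]$ there is a connected graph without stubborn agents, with initial opinions in $[-1,1]$, such that
\[
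\frac1n\sum_i\EE\{N_\eps(X_i;\NN)\}\ge\frac1{512\eps^2}.
\]
Moreover, for $\delta<1/4$, every partition of $\NN$ into dyadic windows and $(\eps,\delta)$-plateaus has at least $1/(128\eps^2)$ intervals.
\end{prop}

\begin{proof}
Let $m=\lfloor1/(4\eps)\rfloor\ge1/(8\eps)$ and $d=m^2$. The graph is the hypercube $\{-1,1\}^d$, with weights that depend only on the direction of an edge. For a node $\sigma$, let $S_j(\sigma)$ be the walk $(\sigma_1+\dots+\sigma_j)/m$, stopped on reaching $\pm1$. Set $X(0)=S_d$. By the martingale property, averaging $S_d$ over the coordinates $j+1,\dots,d$ gives $S_j$.

We choose unnormalized weights and times $0=t_d<t_{d-1}<\dots<t_0$ recursively. Suppose that the weights in directions $j+1,\dots,d$ are fixed. The process using only these directions converges almost surely to the averages over its components, that is, to $S_j$. Choose $t_j>2t_{j+1}+2$ such that at time $t_j$ this process is uniformly within $\eps/2$ of $S_j$ with probability at least $1-1/(4d)$. Then require the remaining weights to be so small that, with probability at least $1-1/(4d)$, no remaining direction is used before $t_j$. By a union bound, with probability at least $1/2$ we have $\|X(t_j)-S_j\|_\infty\le\eps/2$ for all $j$.

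For $0\le j<d/2$, Kolmogorov's inequality shows that at most half of the walks have stopped by step $j$. For the others, $|S_{j+1}-S_j|=1/m\ge4\eps$. On the preceding event, at least $n/2$ agents therefore move by at least $3\eps$ between $t_{j+1}$ and $t_j$. The expected total number of swings is at least $nd/8\ge n/(512\eps^2)$.

These two times do not lie in one dyadic window. Suppose that they lie in one plateau. As $\Phi(t)\one=\one$, we have $\cC_0\subseteq\cB$, so every agent that moves by $3\eps$ belongs to $\cB$. This gives $\EE\{|\cB|\}\ge n/4$, a contradiction. Hence there are at least $d/2\ge1/(128\eps^2)$ intervals.
\end{proof}

Three smaller examples explain the form of the theorems.

\emph{Transitions are needed.} Take $n/2$ disjoint edges of equal weight, each with initial opinions $1$ and $-1$. At time $n/2$, an agent has opinion $0$ with probability tending to $1-1/e$, and otherwise it has its initial opinion. For small $\eps$ and $\delta$ and large $n$, no plateau contains this time.

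\emph{Averaging over agents is needed.} Take a star with equal weights and $4m$ leaves, half with opinion $1$ and half with opinion $-1$. In each of the first $m$ steps, with conditional probability at least $1/4$, the center meets a previously unused leaf whose opinion differs from its own by at least one. For $\eps<1/2$, the center has at least $m/4$ swings in expectation.

\emph{A term linear in $T$ is needed.} Join one regular agent by equal weights to stubborn agents with opinions $1$ and $-1$. Then $U_*=1/2$, and in every step the agent moves by at least $1/2$ with conditional probability at least $1/2$.

\section{Conclusion}\label{sec_conclusion}

On every finite undirected network, gossip dynamics with bounded opinions passes through a number of phases that depends only on the accuracy of the description. Outside boundedly many dyadic windows, most agents either have forgotten the initial opinions or belong to nearly constant clusters that receive little outside influence. The proof combines a variance bound that is summable over time scales with a sharp bound on opinion changes. We leave open the optimal dependence on $\delta$, and whether similar statements hold for bounded confidence models.

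\appendix
\section{Proof of Theorem~\ref{thm_swings}}\label{app}

We prove a more general statement. In Proposition~\ref{prop_general} and Lemma~\ref{lem_det}, $P$ is any symmetric positive semidefinite $n\times n$ matrix with nonnegative entries and row sums at most one, and $L=I-P$.

\begin{prop}\label{prop_general}
Let $\xi_1,\xi_2,\dots$ be i.i.d.\ random affine maps of $\RR^n$, taking finitely many values. Suppose that for some $\kappa\in[0,1)$ and $\nu\ge0$, and for all $y\in\RR^n$,
\begin{equation}\label{eq_noise}
\EE\{\xi_t(y)\}=0,\qquad\EE\{\|\xi_t(y)\|^2\}\le\kappa\big(\|y\|^2-\|Py\|^2\big)+\nu .
\end{equation}
Let $y(t)=Py(t-1)+\xi_t(y(t-1))$, with $y(0)$ deterministic. For $T\ge1$ put $\Delta=\|y(0)\|^2-\|P^{T}y(0)\|^2$, where $P^T$ is the $T$-th power. Then, for all $\eps>0$,
\[
\eps^2\sum_i\EE\{N_\eps(y_i;[0,T])\}\le\frac{C(\Delta+\nu T)}{(1-\kappa)^2}.
\]
\end{prop}

\begin{proof}[Proof of Theorem~\ref{thm_swings} from Proposition~\ref{prop_general}]
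Let $x_*$ minimize $U$. Then $\EE\{g(t)(g(t)^Tx_*-c(t))\}=0$ and $U(x_*+y)=U_*+y^TLy$. By~\eqref{eq_update}, the process $y(t)=X(t)-x_*$ has the required form, with the centered maps
\[
\xi_{t+1}(y)=Ly-\tfrac12g(t)\big(g(t)^T(x_*+y)-c(t)\big).
\]
Since $\|g(t)\|^2\le2$ and $L-L^2\preceq\frac12(I-P^2)$,
\[
\EE\{\|\xi_t(y)\|^2\}\le U(x_*+y)-\|Ly\|^2\le U_*+\tfrac12\big(\|y\|^2-\|Py\|^2\big).
\]
So~\eqref{eq_noise} holds with $\kappa=1/2$ and $\nu=U_*$. Moreover,
\[
\sum_{t<T}U(\EE\{X(t)\})=TU_*+\sum_{t<T}y(0)^TP^{2t}Ly(0).
\]
The last sum lies between $\Delta/2$ and $\Delta$, because $\frac12(I-P^2)\preceq L\preceq I-P^2$. This proves~\eqref{eq_swings}. Under Assumption~\ref{asmp}, truncating entries to $[-1,1]$ does not increase $U$. We may then take $x_*\in[-1,1]^n$, so that $\Delta\le4n$. The final assertion follows by letting $T\to\infty$.
\end{proof}

\subsection{A Convex Measure of Swings}

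From now on, time ranges over $[0,T]$, and we omit this interval from the notation. For a path $f$ in a Euclidean space and $\lambda\ge0$, define the truncated variation and the $2$-variation by
\[
\TV_\lambda(f)=\max\sum_j\big(\|f(t_j')-f(t_j)\|-\lambda\big)_+,\qquad V(f)^2=\max\sum_j\|f(t_j')-f(t_j)\|^2,
\]
where the maxima are over $t_1<t_1'\le t_2<t_2'\le\cdots$. The function $\TV_\lambda$ is convex in $f$ and nonincreasing in $\lambda$. Directly from the definitions,
\begin{gather}
\TV_{\lambda+\lambda'}(f+f')\le\TV_\lambda(f)+\TV_{\lambda'}(f'),\label{eq_tvsub}\\
\lambda N_{2\lambda}(f)\le\TV_\lambda(f)\le\int_\lambda^\infty N_u(f)\,du,\qquad4\lambda\TV_\lambda(f)\le V(f)^2.\label{eq_tvcomp}
\end{gather}
For a family $F=(F_1,\dots,F_n)$ of random paths, put
\[
\jn{F}^2=\sup_{\lambda>0}\lambda\sum_i\EE\{\TV_\lambda(F_i)\}.
\]
By~\eqref{eq_tvcomp},
\begin{equation}\label{eq_equiv}
\lambda^2\sum_i\EE\{N_\lambda(F_i)\}\le4\jn{F}^2\le\sum_i\EE\{V(F_i)^2\}.
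\end{equation}
The quantity $\jn{\cdot}$ satisfies the triangle inequality. To see this, take $\alpha>\jn{F}$ and $\alpha'>\jn{F'}$, and split $\lambda$ in the ratio $\alpha:\alpha'$ in~\eqref{eq_tvsub}. This gives $\jn{F+F'}^2\le(\alpha+\alpha')\alpha+(\alpha+\alpha')\alpha'$. By convexity, conditional expectations do not increase $\jn{\cdot}$. The idea of replacing jump counts by an equivalent seminorm, in order to pass through conditional expectations, is from~\cite{pisier,MSZ}.

\subsection{Martingales on a Binary Tree}

Consider the complete binary tree whose nodes are the dyadic subintervals of $\{0,\dots,2^d-1\}$. A node $u$ with $2^k$ leaves has height $k(u)=k$. For leaves $s$ and $t$, let $k(s,t)$ be the height of the smallest node containing both.

\begin{lemm}\label{lem_tree}
For each leaf $s$, let $M_s(d),M_s(d-1),\dots,M_s(0)$ be a real square-integrable martingale, in this order, all with respect to one filtration. Define a vector-valued path on the leaves by
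\[
\Gamma(t)=\big(\ind{s\le t}M_s(k(s,t))\big)_s .
\]
Then $\lambda^2\EE\{N_\lambda(\Gamma)\}\le98\sum_s\EE\{M_s(0)^2\}$ for all $\lambda>0$, with swings counted over all leaves.
\end{lemm}

\begin{proof}
Write $\Sigma=\sum_s\EE\{M_s(0)^2\}$, $a_s=\max_k|M_s(k)|$, and $A=\sum_sa_s^2$. Doob's inequality gives $\EE\{A\}\le4\Sigma$.

\smallskip\noindent\textbf{Step 1 (Marking).}
For nodes $w\subseteq u$, let
\[
D(u,w)^2=\sum_{s\in w}\big(M_s(k(w))-M_s(k(u))\big)^2 .
\]
Mark the root. Going down the tree, mark $w$ if $D(u,w)>\lambda/3$, where $u$ is the nearest marked strict ancestor of $w$. Whether $w$ is marked depends only on the martingales at heights at least $k(w)$. So for each leaf $s$, the heights of its successive marked ancestors are stopping times. By optional sampling, the sum of the squared increments of $M_s$ between these heights has expectation at most $\EE\{M_s(0)^2\}$. Summing over $s$, the number $N_*$ of marked nodes other than the root satisfies $\EE\{N_*\}\le9\Sigma/\lambda^2$.

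\smallskip\noindent\textbf{Step 2 (Decomposing a swing).}
Fix an outcome and $N\ge1$ pairs $t_1<t_1'\le\dots\le t_N<t_N'$ with $\|\Gamma(t_j')-\Gamma(t_j)\|>\lambda$. Let $J_j$ be the smallest node containing $t_j$ and $t_j'$. Let $\pi_j$ be the chain of nodes that contain $t_j$ but not $t_j'$; its top node is the left child of $J_j$. The chains are pairwise disjoint, since a node containing $t_j$ and a later $t_l$ also contains $t_j'$.

If $w\in\pi_j$ and $t_j$ lies in the right child of $w$, call the left child of $w$ a \emph{block} of $j$. Coordinate $s$ of $\Gamma(t_j')-\Gamma(t_j)$ vanishes unless $s\in(t_j,t_j']$, or $s=t_j$, or $s$ lies in a block of $j$. For $s$ in a block with parent $w$, this coordinate equals $M_s(k(J_j))-M_s(k(w))$.

Call a block \emph{occupied} if it contains one of $t_1,\dots,t_N$. Both children of the parent of an occupied block contain such a point, and exactly $N-1$ nodes have this property. As the chains are disjoint, at least $N/2$ indices $j$ have at most one occupied block.

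An unoccupied block is a maximal node containing none of $t_1,\dots,t_N$, and its parent lies on only one chain. Let $E_j$ be the union of $\{t_j\}$ and the unoccupied blocks of $j$. The sets $E_j$ are then disjoint. The coordinates outside occupied blocks contribute at most
\[
c_j=\sum_{s\in(t_j,t_j']}a_s^2+4\sum_{s\in E_j}a_s^2
\]
to $\|\Gamma(t_j')-\Gamma(t_j)\|^2$, and $\sum_jc_j\le5A$. Thus at most $10A/\lambda^2$ indices have $c_j>\lambda^2/2$.

\smallskip\noindent\textbf{Step 3 (The remaining chains contain marks).}
Suppose that $j$ has at most one occupied block and that $c_j\le\lambda^2/2$. Then $j$ has exactly one occupied block, and the parent $w\in\pi_j$ of that block satisfies $D(J_j,w)^2>\lambda^2/2$.

Suppose that $\pi_j$ contains no marked node, and let $u$ be the smallest marked node containing $J_j$. Then $D(u,w)\le\lambda/3$ and $D(u,J_j)\le\lambda/3$. The triangle inequality on the coordinates in $w$ gives $D(J_j,w)\le2\lambda/3$, a contradiction. So $\pi_j$ contains a marked node, which is not the root. Therefore $N/2\le10A/\lambda^2+N_*$. Taking $N=N_\lambda(\Gamma)$ and then expectations proves the lemma.
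\end{proof}

\subsection{A Deterministic Inequality}

The next lemma concerns copies of the mean dynamics that start at different times. For a single starting time, the method is classical: it combines Rota's martingale representation~\cite{rota} with Stein's square function~\cite{stein}, as in~\cite{MSZ}. We synchronize different starting times with a randomly shifted dyadic grid, a standard device of harmonic analysis, and then apply Lemma~\ref{lem_tree}.

\begin{lemm}\label{lem_det}
For deterministic $h_0,\dots,h_T\in\RR^n$, define paths in $\RR^{T+1}$ by
\[
G_i(t)=\big(\ind{s\le t}[P^{t-s}h_s]_i\big)_{0\le s\le T}.
\]
Then $\jn{G}^2\le C\sum_s\|h_s\|^2$.
\end{lemm}

\begin{proof}
Choose $d$ with $2^{d-1}>T$, and let $\omega$ be uniform on $\{0,\dots,2^{d-1}-1\}$. Identify time $t$ with the leaf $t+\omega$, and write $k(s,t)$ for the resulting height. For $t>s$, this height is nondecreasing in $t$ and satisfies
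\begin{equation}\label{eq_height}
2^{k(s,t)}>t-s,\qquad\PP\{k(s,t)>l\}\le(t-s)2^{-l}\quad(l\ge0).
\end{equation}
Indeed, $k(s,t)>l$ exactly when $(s+\omega,t+\omega]$ contains a multiple of $2^l$. Put $\tau_0=0$ and $\tau_k=2^{k-1}$ for $k\ge1$, and define
\[
\tilde G_i(t)=\big(\ind{s\le t}[P^{2\tau_{k(s,t)}}h_s]_i\big)_s .
\]
It suffices to bound $\jn{G-\tilde G}$ and $\jn{\tilde G}$.

\smallskip\noindent\textbf{Step 1 (Bound for $G-\tilde G$).}
Fix $i$ and $s$, and let $R(t)$ be coordinate $s$ of $G_i(t)-\tilde G_i(t)$. It vanishes for $t\le s$. Put
\[
S_l=\sum_{2^l\le u<2^{l+1}}|[P^uLh_s]_i|.
\]
For each nonempty interval $I_j=\{t\le T:2^j\le t-s<2^{j+1}\}$, let $k_j=\max_{t\in I_j}k(s,t)$ and $Z_j=\sum_{j\le l<k_j}S_l$.

On $I_j$ we have $j+1\le k(s,t)\le k_j$. Hence $|R|\le Z_j$ on $I_j$. By monotonicity of $k(s,t)$, the total variation of $R$ on $I_j$ is also at most $Z_j$. In the sum defining $V(R)^2$, the pairs inside $I_j$ thus contribute at most $Z_j^2$. Each $I_j$ contains at most two endpoints of pairs that do not lie inside it. Using $(x-y)^2\le2x^2+2y^2$ for those pairs, we obtain $V(R)^2\le5\sum_jZ_j^2$.

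By~\eqref{eq_height} and Minkowski's inequality,
\[
\EE\{Z_j^2\}^{1/2}\le\sum_{l\ge j}2^{(j+1-l)/2}S_l .
\]
Young's convolution inequality and the Cauchy--Schwarz inequality now give
\[
\EE\{V(R)^2\}\le C\sum_{l\ge0}S_l^2\le C\sum_{u\ge1}u\,[P^uLh_s]_i^2 .
\]
The sum of the right side over $i$ is at most $C\|h_s\|^2$, because $\sum_{u\ge1}u\lambda^{2u}(1-\lambda)^2\le1$ on $[0,1]$. The squared $2$-variation of a vector-valued path is at most the sum of those of its coordinates. So~\eqref{eq_equiv} yields $\jn{G-\tilde G}^2\le C\sum_s\|h_s\|^2$.

\smallskip\noindent\textbf{Step 2 (Bound for $\tilde G$).}
Fix $\omega$. On $\{1,\dots,n\}\times\{-1,1\}$, define the symmetric stochastic matrix
\[
\hat P\big((i,\sigma),(j,\sigma')\big)=P_{ij}\ind{\sigma=\sigma'}+\tfrac12(1-[P\one]_i)\ind{i=j}.
\]
For $\hat h(i,\sigma)=\sigma[h]_i$, we have $\hat P^u\hat h(i,\sigma)=\sigma[P^uh]_i$. Let $W_0,W_1,\dots$ be the Markov chain with transition matrix $\hat P$ and uniform initial state. By reversibility,
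\[
M_s(k):=\EE\{\hat h_s(W_0)\mid W_u,\ u\ge\tau_k\}=(\hat P^{\tau_k}\hat h_s)(W_{\tau_k}).
\]
These are martingales as $k$ decreases, and
\[
\EE\{M_s(0)^2\}=\|h_s\|^2/n,\qquad\EE\{M_s(k)\mid W_0=(i,\sigma)\}=\sigma[P^{2\tau_k}h_s]_i .
\]
Put zero martingales on the unused leaves, and let $\Gamma$ be the path of Lemma~\ref{lem_tree}, restricted to the used leaves. Then $\EE\{\Gamma\mid W_0=(i,\sigma)\}=\sigma\tilde G_i$. Jensen's inequality,~\eqref{eq_tvcomp}, and Lemma~\ref{lem_tree} give
\[
\lambda\sum_i\TV_\lambda(\tilde G_i)\le n\lambda\,\EE\{\TV_\lambda(\Gamma)\}\le98\sum_s\|h_s\|^2 .
\]
Averaging over $\omega$ completes the proof.
\end{proof}

\subsection{Random Signs}

The following chaining argument passes from vector-valued paths to randomly signed sums.

\begin{lemm}\label{lem_signs}
Let $G$ be a family of random paths in $\RR^m$, and let $r$ be uniform on $\{-1,1\}^m$ and independent of $G$. Then the scalar paths $\langle r,G_i(t)\rangle$ satisfy $\jn{\langle r,G\rangle}\le C\jn{G}$.
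\end{lemm}

\begin{proof}
Fix $\lambda>0$ and a deterministic path $f$, and put $\lambda_j=4^{-j}\lambda$. Define $f_j(0)=f(0)$. For $t\ge1$, let $f_j(t)=f(t)$ if $\|f(t)-f_j(t-1)\|>\lambda_j$, and let $f_j(t)=f_j(t-1)$ otherwise. Then $f_j$ stays within $\lambda_j$ of $f$, changes at most $N_{\lambda_j}(f)$ times, and equals $f$ for large $j$. By~\eqref{eq_tvsub},
\[
\TV_\lambda(\langle r,f\rangle)\le\TV_0(\langle r,f_0\rangle)+\sum_{j\ge1}\TV_{2^{-j}\lambda}(\langle r,f_j-f_{j-1}\rangle).
\]
The jumps of $f_0$ are increments of $f$ over nonoverlapping intervals and have norm larger than $\lambda$. Hence the first term has expectation at most $\TV_0(f_0)\le2\TV_{\lambda/2}(f)$.

Suppose that a scalar path starts at zero and takes the values $x_1,\dots,x_N$ after its successive changes. Moving each value toward zero by $\theta/2$, without crossing zero, shows that its $\TV_\theta$ is at most
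\[
2\sum_l(|x_l|-\theta/2)_+\le16\,\theta^{-3}\sum_lx_l^4 .
\]
The path $f_j-f_{j-1}$ starts at zero, has norm at most $5\lambda_j$, and changes at most $2N_{\lambda_j}(f)$ times. Since $\EE\{\langle r,v\rangle^4\}\le3\|v\|^4$, the $j$-th term has expectation at most $CN_{\lambda_j}(f)\lambda_j^4/(2^{-j}\lambda)^3$. Therefore
\[
\lambda\,\EE\{\TV_\lambda(\langle r,f\rangle)\}\le2\lambda\TV_{\lambda/2}(f)+C\sum_{j\ge1}2^{-j}\lambda_j^2N_{\lambda_j}(f).
\]
Take $f=G_i$, average over $G$, sum over $i$, and use~\eqref{eq_equiv}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop_general}}

We use the expansion
\begin{equation}\label{eq_duhamel}
y(t)=P^ty(0)+\sum_{s=1}^tP^{t-s}\xi_s(y(s-1)).
\end{equation}

\noindent\textbf{Step 1 (The mean).}
Write $y(0)=y'+y''$, where $y'$ is the projection on the eigenspaces of $L$ with eigenvalues larger than $1/T$. Lemma~\ref{lem_det}, with $h_0=y'$ and all other $h_s$ zero, gives $\jn{P^ty'}^2\le C\|y'\|^2$. By~\eqref{eq_equiv} and the Cauchy--Schwarz inequality,
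\[
\jn{P^ty''}^2\le T\sum_{t<T}\|P^tLy''\|^2\le T^2\|Ly''\|^2 .
\]
For $\lambda\in[0,1]$ we have $(1\wedge T\lambda)^2\le2(1-(1-\lambda)^{2T})$. Hence $\|y'\|^2+T^2\|Ly''\|^2\le2\Delta$, and $\jn{P^ty(0)}^2\le C\Delta$.

\smallskip\noindent\textbf{Step 2 (Decoupling).}
The noise terms in~\eqref{eq_duhamel} depend on the past, so Lemma~\ref{lem_signs} does not apply to them directly. We remove this dependence by splitting the time steps at random, an idea taken from decoupling theory~\cite{pena,odonnell}.

Put $p=(1-\kappa)/2$ and $\rho=1/(1-p)=2/(1+\kappa)$. Let $\beta_1,\dots,\beta_T$ be independent Bernoulli variables with mean $p$, independent of $\xi=(\xi_t)$. Define $v(0)=y(0)$ and
\[
v(t)=Pv(t-1)+\rho(1-\beta_t)\,\xi_t(v(t-1)),\qquad h_t=p^{-1}\beta_t\,\xi_t(v(t-1)).
\]
The maps $\xi_t$ are affine, and $\beta_t$ is independent of $(\xi,v(t-1))$. Induction therefore gives $\EE\{v(t)\mid\xi\}=y(t)$ and $\EE\{h_t\mid\xi\}=\xi_t(y(t-1))$. With $Z(t)=\sum_{s=1}^tP^{t-s}h_s$, it follows that
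\begin{equation}\label{eq_decouple}
y(t)-P^ty(0)=\EE\{Z(t)\mid\xi\}.
\end{equation}

Now condition on all $\beta_t$ and on those $\xi_t$ for which $\beta_t=0$. This determines the whole path $v$, so $h_1,\dots,h_T$ are conditionally independent and centered. Let $(h_s')$ be a conditionally independent copy, with corresponding sum $Z'$. Then $\jn{Z}\le\jn{Z-Z'}$ by Jensen's inequality. Multiplying the differences $h_s-h_s'$ by independent uniform signs $r_s$ does not change their joint law. Let $G$ be built from $h_0=0,h_1,\dots,h_T$ as in Lemma~\ref{lem_det}. The triangle inequality, Lemma~\ref{lem_signs}, and Lemma~\ref{lem_det} applied to each value of $(h_s)$ yield
\begin{equation}\label{eq_Z}
\jn{Z}^2\le4\jn{\langle r,G\rangle}^2\le C\jn{G}^2\le C\sum_{t=1}^T\EE\{\|h_t\|^2\}.
\end{equation}

\smallskip\noindent\textbf{Step 3 (Energy of the auxiliary process).}
Let
\[
\mathcal E=\sum_{t=1}^T\EE\{\|\xi_t(v(t-1))\|^2\},\qquad\mathcal D=\sum_{t=1}^T\EE\{\|v(t-1)\|^2-\|Pv(t-1)\|^2\}.
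\]
Expanding $\EE\{\|v(t)\|^2\}$ and summing over $t$ gives
\[
\mathcal D-\rho\mathcal E=\|y(0)\|^2-\EE\{\|v(T)\|^2\}\le\Delta,
\]
where the inequality follows from $\EE\{v(T)\}=P^Ty(0)$. By~\eqref{eq_noise}, $\mathcal E\le\kappa\mathcal D+\nu T$. Hence $(1-\kappa\rho)\mathcal E\le\Delta+\nu T$. Since $1-\kappa\rho=(1-\kappa)/(1+\kappa)$,
\begin{equation}\label{eq_energy}
\sum_{t=1}^T\EE\{\|h_t\|^2\}=\frac{\mathcal E}{p}\le\frac{4(\Delta+\nu T)}{(1-\kappa)^2}.
\end{equation}

\smallskip\noindent\textbf{Step 4 (Conclusion).}
By~\eqref{eq_decouple}, $\jn{y}\le\jn{P^ty(0)}+\jn{Z}$. Step~1,~\eqref{eq_Z}, and~\eqref{eq_energy} show that $\jn{y}^2\le C(\Delta+\nu T)/(1-\kappa)^2$. The proposition follows from~\eqref{eq_equiv}. \hfill$\Box$

\end{document}
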